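\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\Her}{\mathrm{H}_n(q^2)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Completely regular Hermitian rank-metric codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Completely regular codes are a broad generalization of perfect codes. We ask how large their minimum distance can be in the space of Hermitian matrices of order $n$ over $\F_{q^2}$, endowed with the rank metric. We prove that every such code with at least two codewords, linear or not, has minimum distance at most three. This value is attained for every $q$ and every $n\geq 3$. Among the codes of minimum distance at least three, we then show that the uniformly packed codes and the maximal completely regular codes are exactly the codes of size $q^{n(n-2)}$. The bound three also holds for unrestricted matrices, and for alternating matrices when the distance is half the rank.
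\end{abstract}

\section{Introduction}\label{sec:1}

A rank-metric code is a set of matrices over a finite field, in which the distance between two elements is the rank of their difference. The theory goes back to Delsarte \cite{Del78} and Gabidulin \cite{Gab} for unrestricted matrices, and to Delsarte and Goethals \cite{DG} for alternating matrices. Schmidt \cite{Sch} gave bounds and optimal constructions for Hermitian matrices; see \cite{SZ} for recent developments.

A code is perfect if the balls of some fixed radius around its codewords partition the ambient space. Chihara \cite{Chi} excluded non-trivial perfect codes from most classical association schemes, including the three just mentioned, by studying the zeros of their Lloyd polynomials. Proofs based on the size of the balls were given by Loidreau \cite{Loi} for unrestricted matrices and by Mushrraf \cite{Mus} for linear Hermitian codes. Mushrraf also observed that, for optimal Hermitian codes of minimum distance three, the proportion of the space covered by the balls of radius one tends to $1/(q+1)$.

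Delsarte \cite{Del73} introduced completely regular codes, which keep the regularity of perfect codes without being required to fill the space. In the Hamming metric they include the perfect, the Preparata and the extended Golay codes. A question going back to Neumaier \cite{Neu} asks whether such a code with more than two codewords can have minimum distance larger than eight; see the survey \cite{BRZ}. Since perfect Hermitian codes do not exist, we ask what remains of their regularity:
\begin{center}
\emph{How large can the minimum distance of a completely regular Hermitian code be?}
\end{center}
We are not aware of earlier work on this question. The arguments used for perfect codes do not apply, because the minimum distance of a completely regular code determines neither its size nor its Lloyd polynomial.

Let $q$ be a power of a prime $p$. We write $M^*$ for the conjugate transpose of a matrix $M$ over $\F_{q^2}$, and $\Her$ for the set of the $q^{n^2}$ matrices of order $n$ with $M^*=M$. Here a \textbf{code} is any subset $\C\subseteq\Her$ with \emph{at least two elements}; linearity is never assumed. Its minimum distance $d$ is the least rank of a difference of two distinct codewords. We put
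\[
S(M,j)=\{N\in\Her\colon \rk(M-N)=j\},\qquad
\C_i=\Big\{M\in\Her\colon \min_{C\in\C}\rk(M-C)=i\Big\}.
\]
The largest $i$ with $\C_i\neq\emptyset$ is the covering radius $\rho$. The code is \textbf{maximal} if no matrix can be added to it without decreasing $d$, that is, if $\rho\leq d-1$.

\begin{definition}\label{def:reg}
A code $\C$ is \textbf{$s$-regular} if, for all $i\leq s$ and all $j$, the number $|\C\cap S(M,j)|$ is the same for every $M\in\C_i$. It is \textbf{completely regular} if it is $s$-regular for every $s$.
\end{definition}

The largest codes of odd minimum distance are known.

\begin{theorem}[{\cite[Theorems 1, 4 and 5]{Sch}}]\label{thm:singleton}
Let $d\leq n$ be odd. A code in $\Her$ of minimum distance at least $d$ has at most $q^{n(n-d+1)}$ codewords, and there are additive codes attaining this bound.
\end{theorem}

Codes attaining the bound are called \textbf{Hermitian MRD} codes. Our main result, Theorem \ref{thm:main}, states that a $2$-regular code has $d\leq 3$, whatever its size and covering radius. The Hermitian MRD codes with $d=3$ are completely regular, so the answer to our question is three for all $q$ and all $n\geq 3$. Theorem \ref{thm:class} shows that they are the only maximal completely regular codes with $d\geq 3$.

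The proof looks at the part of the Fourier expansion of the code that comes from matrices of rank one. This part vanishes for every $1$-regular code with $d\geq 2$. For a $2$-regular code with $d\geq 4$, a congruence modulo a primitive prime divisor shows that it cannot vanish. We work in Delsarte's framework \cite{Del73}, and the first step uses a Gram matrix computation due to Terwilliger \cite{Ter}.

Section \ref{sec:2} introduces the eigenfunctions attached to a code. In Section \ref{sec:3} we bound the minimum distance, and in Section \ref{sec:4} we study the codes of minimum distance three. Section \ref{sec:5} extends the bound to unrestricted and alternating matrices.

\section{Eigenfunctions of a code}\label{sec:2}

Throughout, $R=\mathbb{Z}[1/p]$ is the ring of rational numbers whose denominator is a power of $p$. In Sections \ref{sec:2}--\ref{sec:4} we let $n\geq 2$ and $b=-q$.

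Two matrices are \emph{neighbours} if their difference has rank one. This makes $\Her$ a distance-regular graph whose path distance is the rank distance \cite[Section 9.5]{BCN}. Hence the following criterion applies.

\begin{theorem}[{\cite[Theorem 4.1]{Neu}}]\label{thm:equitable}
A code $\C$ in a distance-regular graph is completely regular if and only if, for all $i$ and $j$, all the elements of $\C_i$ have the same number of neighbours in $\C_j$.
\end{theorem}

The Hermitian matrices of rank one are the matrices $xx^*$, where $x$ is a non-zero column vector. Each arises from $q+1$ vectors, so their number is
\[
k=\frac{q^{2n}-1}{q+1}.
\]
If $x$ and $y$ are linearly independent, then $xx^*-yy^*$ has rank two. So the graph induced on $S(0,1)$ is a disjoint union of complete graphs on $q-1$ vertices. A matrix of rank one therefore has one neighbour of rank zero, $q-2$ neighbours of rank one, and
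\begin{equation}\label{eq:beta}
\beta=k-q+1=\frac{b^2(b^{2n-2}-1)}{q+1}
\end{equation}
neighbours of rank two.

Fix a non-trivial additive character $\chi$ of $\F_q$. The characters of the additive group $\Her$ are the maps $\chi_Y(M)=\chi(\tr(YM))$, with $Y\in\Her$. Put
\[
Q_r(M)=\sum_{\rk(Y)=r}\chi_Y(M).
\]

\begin{theorem}[{\cite[Section 2]{Sch}}]\label{thm:eig}
The number $Q_r(M)$ is an integer which depends only on $r$ and $\rk(M)$. If $\rk(M)=j$, then $Q_1(M)=\theta_j$, where
\[
\theta_j=\frac{b^{2n-j}-1}{q+1}.
\]
\end{theorem}

The numbers $\theta_0=k,\theta_1,\ldots,\theta_n$ are distinct, and
\begin{equation}\label{eq:theta+1}
\theta_j+1=\frac{b(b^{2n-j-1}-1)}{q+1}.
\end{equation}
Let $T$ be the operator on complex functions on $\Her$ given by $(Tf)(M)=\sum_{N\in S(M,1)}f(N)$. Since $\chi_Y(M)=\chi_M(Y)$, we have $T\chi_Y=\theta_{\rk(Y)}\chi_Y$. So the eigenspace of $T$ for $\theta_r$ is the span $V_r$ of the characters $\chi_Y$ with $\rk(Y)=r$. These spaces are invariant under translations, and they are mutually orthogonal for $\langle f,g\rangle=\sum_M f(M)\overline{g(M)}$.

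Given a code $\C$ with indicator function $\one_\C$, we define
\[
f_r(M)=q^{-n^2}\sum_{C\in\C}Q_r(M-C),\qquad 0\leq r\leq n.
\]

\begin{proposition}\label{prop:f}
The following hold.
\begin{enumerate}
\item[(i)] $f_r\in V_r$, $f_0+\cdots+f_n=\one_\C$, and $f_0$ is the constant $|\C|q^{-n^2}$.
\item[(ii)] Every value of $f_r$ belongs to $R$.
\item[(iii)] If $\C$ is $s$-regular, then $f_r$ is constant on $\C_i$ for each $i\leq s$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $Q_r\in V_r$ and $Q_0=1$. By the orthogonality of characters, $\sum_rQ_r(M)$ equals $q^{n^2}$ if $M=0$ and is zero otherwise. This gives (i). By Theorem \ref{thm:eig}, $q^{n^2}f_r(M)$ is a linear combination of the numbers $|\C\cap S(M,j)|$ with integer coefficients independent of $M$. This gives (ii) and (iii).
\end{proof}

We now show that a function in $V_1$ is determined by its values on one sphere of radius one. The computation is an instance of the one in \cite{Ter}; see also \cite[Section 4.4]{BCN}.

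\begin{lemma}\label{lem:unique}
If $g\in V_1$ vanishes on $S(M,1)$ for some $M\in\Her$, then $g=0$.
\end{lemma}

\begin{proof}
After a translation we may assume that $M=0$. Let $F$ be the $k\times k$ matrix with entries $F_{N,Y}=\chi_Y(N)$, for $N,Y\in S(0,1)$. We must show that $F$ is invertible, and it suffices to prove this for $G=F\overline{F}^{\top}$.

The $(N,N')$ entry of $G$ is $Q_1(N-N')$. Hence
\[
G=(\theta_0-\theta_2)I+(\theta_1-\theta_2)L+\theta_2J,
\]
where $L$ is the adjacency matrix of the graph induced on $S(0,1)$ and $J$ is the all-one matrix. All row and column sums of $F$ equal $\theta_1$, so the all-one vector is an eigenvector of $G$ with eigenvalue $\theta_1^2\neq 0$. Since $\theta_0-\theta_2=(b+1)(\theta_1-\theta_2)$, on the orthogonal complement of this vector $G$ acts as
\[
(\theta_1-\theta_2)\big(L+(b+1)I\big).
\]
Every eigenvalue of $L$ is $q-2$ or $-1$, and neither equals $-b-1=q-1$. Therefore $G$ is invertible.
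\end{proof}

\section{Completely regular codes}\label{sec:3}

We first analyze what regularity at distance one implies.

\begin{lemma}\label{lem:1reg}
If $\C$ is a $1$-regular code with $d\geq 2$, then $f_1=0$.
\end{lemma}

\begin{proof}
Let $u$ and $u'$ be the values of $f_1$ on $\C$ and on $\C_1$, and fix $C\in\C$. As $d\geq 2$, we have $S(C,1)\subseteq\C_1$. Evaluating $Tf_1=\theta_1f_1$ at $C$ gives $ku'=\theta_1u$. So the function
\[
M\mapsto f_1(M)-\frac{u}{k}\,Q_1(M-C)
\]
belongs to $V_1$ and vanishes on $S(C,1)$. By Lemma \ref{lem:unique} it is identically zero. Evaluating it at a second codeword, at distance $j\geq 1$ from $C$, we obtain $u=u\theta_j/k$. Since $\theta_j\neq k$, we get $u=0$, and hence $f_1=0$.
\end{proof}

Regularity at distance two gives a divisibility condition.

\begin{lemma}\label{lem:2reg}
If there is a $2$-regular code in $\Her$ with $d\geq 4$, then there are $y_2,\ldots,y_n\in R$ such that
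\[
y_2+\cdots+y_n=1\qquad\text{and}\qquad(\theta_r+1)y_r\in\beta R\quad\text{for }2\leq r\leq n.
\]
\end{lemma}

\begin{proof}
Let $\C$ be such a code and fix $C\in\C$. Since $d\geq 4$, the triangle inequality gives $S(C,1)\subseteq\C_1$ and $S(C,2)\subseteq\C_2$. By Proposition \ref{prop:f}, the function $f_r$ takes constant values $u_r,u_r',u_r''\in R$ on $\C,\C_1,\C_2$, respectively. Evaluating $Tf_r=\theta_rf_r$ at $C$ and at a neighbour of $C$, we find
\begin{align*}
\theta_ru_r&=ku_r',\\
\theta_ru_r'&=u_r+(k-1-\beta)u_r'+\beta u_r''.
\end{align*}
Put $y_r=u_r-u_r'$. Subtracting the second equation from the first gives
\[
(\theta_r+1)y_r=\beta(u_r'-u_r'')\in\beta R.
\]
Since $\sum_rf_r=\one_\C$, we have $\sum_ru_r=1$ and $\sum_ru_r'=0$, and so $y_0+\cdots+y_n=1$. Finally, $y_0=0$ because $f_0$ is constant, and $y_1=0$ by Lemma \ref{lem:1reg}.
\end{proof}

To show that this condition cannot hold, we use Zsigmondy's theorem.

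\begin{theorem}[\cite{Zsi}]\label{thm:zsig}
Let $q\geq 2$ and $h\geq 3$ be integers with $(q,h)\neq(2,6)$. Then there is a prime $\ell\nmid q$ such that $q$ has multiplicative order $h$ modulo $\ell$.
\end{theorem}

Such a prime is odd, since $h$ divides $\ell-1$.

\begin{lemma}\label{lem:prime}
If $n\geq 4$, then there is a prime $\ell\neq p$ such that $b=-q$ has order $2n-2$ modulo $\ell$.
\end{lemma}

\begin{proof}
If $n$ is even, apply Theorem \ref{thm:zsig} with the odd number $h=n-1$. Then $-q$ has order $2h=2n-2$.

If $n$ is odd, apply it with $h=2n-2$, which is a multiple of four and so differs from six. Then $b^{n-1}=q^{n-1}\equiv-1\pmod\ell$. If $b^j\equiv 1$, then $q^{2j}\equiv 1$, and so $n-1$ divides $j$. Hence $b$ has order $2n-2$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Every $2$-regular code in $\Her$ with at least two codewords has minimum distance at most three. In particular, this holds for completely regular codes.
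\end{theorem}

\begin{proof}
Suppose that there is a $2$-regular code with $d\geq 4$, so that $n\geq 4$. Take $y_2,\ldots,y_n$ as in Lemma \ref{lem:2reg} and $\ell$ as in Lemma \ref{lem:prime}. Since $\ell\neq p$, reduction modulo $\ell$ is a ring homomorphism $R\to\F_\ell$.

As $b\not\equiv 1\pmod\ell$, the prime $\ell$ does not divide $q+1$. So $\ell$ divides $\beta$ by \eqref{eq:beta}. For $2\leq r\leq n$ we have $0<2n-r-1<2n-2$, so $\ell$ does not divide $\theta_r+1$ by \eqref{eq:theta+1}. From $(\theta_r+1)y_r\in\beta R$ we deduce that $y_r\equiv 0\pmod\ell$ for all these $r$. This contradicts $y_2+\cdots+y_n=1$.
\end{proof}

\begin{remark}\label{rem:1reg}
The hypothesis cannot be weakened to $1$-regularity. Schmidt's additive codes \cite[Theorems 4 and 5]{Sch} consist of Hermitian forms $H$ on $\F_{q^{2n}}$. They are invariant under the isometries $H(x,y)\mapsto H(ax,ay)$, for $a\in\F_{q^{2n}}\setminus\{0\}$. These maps act transitively on the forms of rank one, which are the forms $\Tr(cx)\Tr(cy)^q$ with $c\neq 0$, where $\Tr$ is the trace onto $\F_{q^2}$. Together with the translations by codewords, they generate a group that is transitive on $\C$ and on $\C_1$. So there are $1$-regular codes of every odd minimum distance $d\leq n$.
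\end{remark}

\section{Uniformly packed codes and packing density}\label{sec:4}

In this section we show that Theorem \ref{thm:main} is sharp, and we determine the maximal completely regular codes that attain it. Let $t=\lfloor\frac{d-1}{2}\rfloor$. As in \cite{Mus}, the \textbf{packing density} $\mathscr{D}(\C)$ is the proportion of $\Her$ lying within distance $t$ of $\C$. Thus $\C$ is perfect when $\rho=t$. The next notion is due to Goethals and van Tilborg \cite{GvT}.

\begin{definition}
A code $\C$ is \textbf{uniformly packed} if $\rho=t+1$ and the number $|\C\cap S(M,t+1)|$ is constant for $M\in\C_t$ and constant for $M\in\C_{t+1}$.
\end{definition}

The following fact is standard, and we include its short proof.

\begin{lemma}\label{lem:up}
Perfect codes and uniformly packed codes are completely regular.
\end{lemma}

\begin{proof}
Let a matrix of rank $i$ have $c_i$ neighbours of rank $i-1$ and $a_i$ neighbours of rank $i$. Every matrix is within distance $t$ of at most one codeword. So, for $i\leq t$, a matrix $M\in\C_i$ has $c_i$ neighbours in $\C_{i-1}$. The number of its neighbours in $\C_i$ is $a_i$ if $i<t$, and it is $a_t+c_{t+1}|\C\cap S(M,t+1)|$ if $i=t$. For a perfect code the latter number must be $k-c_t$. A matrix $M\in\C_{t+1}$ has $c_{t+1}|\C\cap S(M,t+1)|$ neighbours in $\C_t$. Since every matrix has $k$ neighbours and $\rho\leq t+1$, Theorem \ref{thm:equitable} applies.
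\end{proof}

Now let $\C$ be any code with $d\geq 3$, so that $n\geq 3$ and $T\one_\C=\one_{\C_1}$. Put $w_r=\langle f_r,f_r\rangle/|\C|\geq 0$, and note that $w_0=|\C|q^{-n^2}$. Computing $\langle T^j\one_\C,\one_\C\rangle$ for $j=0,1,2$ gives
\begin{equation}\label{eq:moments}
\sum_{r=0}^n w_r=1,\qquad\sum_{r=0}^n w_r\theta_r=0,\qquad\sum_{r=0}^n w_r\theta_r^2=k.
\end{equation}
Define
\[
P(z)=(z-\theta_{n-1})(z-\theta_n),\qquad
\mu=k+\theta_{n-1}\theta_n=\frac{(b^n-1)(b^n-b)}{(q+1)^2}>0.
\]
We have
\[
P(\theta_r)=\frac{q^{2n}(b^{n-r}-1)(b^{n-r}-b)}{(q+1)^2},
\]
which is positive for $r\leq n-2$ and equals $q^{2n}\mu$ for $r=0$. By \eqref{eq:moments} we have $\sum_rw_rP(\theta_r)=\mu$, that is,
\[
\mu\left(1-\frac{|\C|}{q^{n(n-2)}}\right)=\sum_{r=1}^{n-2}w_rP(\theta_r).
\]
This recovers the case $d=3$ of the equality condition in \cite[Theorem 1]{Sch}:
\begin{equation}\label{eq:mrd}
|\C|=q^{n(n-2)}\quad\Longleftrightarrow\quad f_1=\cdots=f_{n-2}=0.
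\end{equation}
The complete regularity in the next statement also follows from \eqref{eq:mrd} and a general criterion of Delsarte \cite{Del73}.

\begin{proposition}\label{prop:mrd}
Let $\C\subseteq\Her$ be a code with $d\geq 3$ and $|\C|=q^{n(n-2)}$. Then $\C$ is completely regular, $d=3$ and $\rho=2$. Each matrix in $\C_1$ has $q\mu$ neighbours in $\C_2$, and each matrix in $\C_2$ has $\mu$ neighbours in $\C_1$.
\end{proposition}

\begin{proof}
By \eqref{eq:mrd}, the function $P(T)\one_\C=P(k)f_0$ is the constant $\mu$. As $T\one_\C=\one_{\C_1}$, this means that
\[
T\one_{\C_1}=\mu+(\theta_{n-1}+\theta_n)\one_{\C_1}-\theta_{n-1}\theta_n\one_\C.
\]
So every matrix outside $\C\cup\C_1$ has $\mu>0$ neighbours in $\C_1$, and $\rho\leq 2$. A matrix in $\C_1$ has one neighbour in $\C$ and $\mu+\theta_{n-1}+\theta_n$ neighbours in $\C_1$. The number of its neighbours in $\C_2$ is therefore
\[
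k-1-\mu-\theta_{n-1}-\theta_n=-(\theta_{n-1}+1)(\theta_n+1)=q\mu>0.
\]
Hence $\rho=2$, and $\C$ is completely regular by Theorem \ref{thm:equitable}. Theorem \ref{thm:main} gives $d=3$.
\end{proof}

By Theorem \ref{thm:singleton}, such codes exist for every $q$ and every $n\geq 3$. We now prove a converse.

\begin{theorem}\label{thm:class}
Let $\C\subseteq\Her$ be a code with at least two codewords and $d\geq 3$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\C$ is uniformly packed;
\item[(b)] $\C$ is completely regular and maximal;
\item[(c)] $|\C|=q^{n(n-2)}$.
\end{enumerate}
If they hold, then $d=3$, $\rho=2$ and $\mathscr{D}(\C)=\dfrac{1+q^{1-2n}}{q+1}$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:mrd} shows that (c) implies (a), with $d=3$ and $\rho=2$. In that case $\mathscr{D}(\C)=(1+k)q^{-2n}$, which is the stated value. Lemma \ref{lem:up} shows that (a) implies (b), because $t+1\leq d-1$ when $d\geq 3$.

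Assume (b). Then $d=3$ by Theorem \ref{thm:main}, and so $\rho\leq 2$. By Theorem \ref{thm:equitable}, the functions $\one_{\C_i}$ span a $T$-invariant space of dimension at most three. This space contains $\one_\C$, and hence its components $f_r$ in the eigenspaces of $T$. So at most two of $w_1,\ldots,w_n$ are non-zero. At least one of them is non-zero, because $w_0<1$.

From \eqref{eq:moments} we obtain
\[
\sum_{j=1}^nw_j(k-\theta_j)(\theta_j+1)=0.
\]
Here $k-\theta_j>0$, and $\theta_j+1$ is non-zero with sign $(-1)^j$. So exactly two of $w_1,\ldots,w_n$ are non-zero, say $w_r$ with $r$ even and $w_s$ with $s$ odd. Using \eqref{eq:moments} again,
\[
k+\theta_r\theta_s=\sum_{j=0}^nw_j(\theta_j-\theta_r)(\theta_j-\theta_s)=w_0(k-\theta_r)(k-\theta_s)>0.
\]
Multiplying by $(q+1)^2$, we find
\[
\tfrac12\,q^{4n-r-s}<(q^{2n-r}-1)(q^{2n-s}+1)<(q+1)(q^{2n}-1).
\]
Thus $q^{2n-r-s}<2(q+1)<q^3$, and so $r+s\geq 2n-2$. Since $r+s$ is odd and $r,s\leq n$, we conclude that $\{r,s\}=\{n-1,n\}$. Now (c) follows from \eqref{eq:mrd}.
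\end{proof}

A perfect code with $d\geq 3$ would satisfy (b) but not (a). So the non-existence of perfect Hermitian codes \cite{Chi,Mus} is a special case of Theorem \ref{thm:class}. Minimum distance two behaves differently, as completely regular codes then occur with every positive covering radius.

\begin{example}
Let $n=me$ with $m\geq 1$ and $e\geq 3$ odd, and fix an $\F_{q^2}$-linear bijection $x\mapsto\tilde x$ from $\F_{q^2}^n$ to $\F_{q^{2e}}^m$. Since $e$ is odd, for each $Y\in\mathrm{H}_m(q^{2e})$ the map $(x,y)\mapsto\Tr_{q^{2e}/q^2}(\tilde y^*Y\tilde x)$ is a Hermitian form on $\F_{q^2}^n$. Its value at $(x,x)$, which is $\Tr_{q^e/q}(\tr(Y\tilde x\tilde x^*))$, is therefore an $\F_q$-linear function of $xx^*$. Hence there is an $\F_q$-linear map
\[
\varphi\colon\Her\to\mathrm{H}_m(q^{2e}),\qquad\varphi(xx^*)=\tilde x\tilde x^*.
\]
It sends the matrices of rank one onto the matrices of rank one, each of which has $(q^e+1)/(q+1)>1$ preimages of rank one. So $\C=\ker\varphi$ has $d=2$, and $\C_i$ is the preimage of the set of matrices of rank $i$. By Theorem \ref{thm:equitable} and the distance-regularity of $\mathrm{H}_m(q^{2e})$, the code $\C$ is completely regular with $\rho=m$.
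\end{example}

\section{Unrestricted and alternating matrices}\label{sec:5}

The same method applies to two further spaces, to which Definition \ref{def:reg} carries over. We describe each by its diameter $D$ and two parameters $a$ and $b$.
\begin{itemize}
\item For $\F_q^{m\times n}$ with $m\geq n$ and the rank distance, let $D=n$, $b=q$ and $a=q^m$.
\item For the space $\mathrm{Alt}_n(q)$ of alternating matrices of order $n$ over $\F_q$, with distance $\frac12\rk(M-N)$, let $D=\lfloor n/2\rfloor$, $b=q^2$ and $a=q^m$. Here $m$ is the odd element of $\{n-1,n\}$.
\end{itemize}
The characters are $\chi_Y(M)=\chi(\sum Y_{ij}M_{ij})$, where the sum is over $i<j$ in the alternating case. By \cite{Del78,DG} (see also \cite[Section 9.5]{BCN}), Theorem \ref{thm:eig} holds in both spaces, with the distance from $0$ in place of the rank and with
\[
\theta_j=\frac{ab^{D-j}-b^D-a+1}{b-1},\qquad 0\leq j\leq D.
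\]
Write $[j]=(b^j-1)/(b-1)$. Every matrix has $k=\theta_0$ neighbours, and a matrix in $S(0,1)$ has $\beta=b[D-1](a-b)$ neighbours in $S(0,2)$.

\begin{theorem}\label{thm:others}
Every $2$-regular code with at least two codewords in $\F_q^{m\times n}$ contains two distinct codewords whose difference has rank at most three. In $\mathrm{Alt}_n(q)$ the same holds with rank at most six.
\end{theorem}

\begin{proof}
Suppose that one of these spaces contains a $2$-regular code with $d\geq 4$, so that $D\geq 4$. Proposition \ref{prop:f} holds with $q^{n^2}$ replaced by the size of the space. We have $\theta_1=\beta/b-1\neq 0$ and $\theta_0-\theta_2=(b+1)(\theta_1-\theta_2)$. So Lemma \ref{lem:unique} holds provided that $-b-1$ is not an eigenvalue of $L$.

Grouping proportional matrices in $S(0,1)$, we can write $L+I=(L_0+I)\otimes J_{q-1}$, where $J_{q-1}$ is the all-one matrix of order $q-1$ and $L_0$ is the adjacency matrix of the following graph.
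\begin{itemize}
\item In $\F_q^{m\times n}$, the vertices are the pairs formed by a one-dimensional column space and a one-dimensional row space. Two pairs are adjacent when they share a component. Then $L_0+2I$ is a Gram matrix of incidence vectors. So the eigenvalues of $L_0$ are at least $-2$, and those of $L$ are at least $-q$.
\item In $\mathrm{Alt}_n(q)$, the vertices are the two-dimensional subspaces of $\F_q^n$. Two of them are adjacent when they share a one-dimensional subspace. Then $L_0+(q+1)I$ is a Gram matrix of incidence vectors. So the eigenvalues of $L_0$ are at least $-q-1$, and those of $L$ are at least $-q^2+q-1$.
\end{itemize}
In both cases all eigenvalues of $L$ exceed $-b-1$.

The proofs of Lemmas \ref{lem:1reg} and \ref{lem:2reg} now apply without change. They give $y_2,\ldots,y_D\in R$ with sum $1$ and $(\theta_r+1)y_r\in\beta R$. Since $a$ and $b$ are units of $R$ and
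\[
\theta_r+1=\beta/b-ab^{D-r}[r-1],
\]
we get $[r-1]y_r\in\beta R$. Hence the least common multiple of $[1],\ldots,[D-1]$ lies in $\beta R$. Writing $v_\ell$ for the $\ell$-adic valuation, for every prime $\ell\neq p$ we obtain
\begin{equation}\label{eq:val}
v_\ell([D-1])+v_\ell(a-b)\leq\max_{1\leq j\leq D-1}v_\ell([j]).
\end{equation}
To contradict \eqref{eq:val}, it suffices to find a prime $\ell\neq p$ with $v_\ell(a-b)>v_\ell([j])$ for all $1\leq j\leq D-2$.

In $\F_q^{m\times n}$ we have $a-b=q(q^{m-1}-1)$ and $D-2<m-1$. If $(q,m)\neq(2,7)$, Theorem \ref{thm:zsig} with $h=m-1$ gives such a prime. If $(q,m)=(2,7)$, take $\ell=3$. Indeed, $9$ divides $a-b=126$, but it divides none of $1,3,7,15,31$.

In $\mathrm{Alt}_n(q)$ we have $a-b=q^2(q^{m-2}-1)$, where $m-2\geq 2D-3\geq 5$ is odd. Take $\ell$ from Theorem \ref{thm:zsig} with $h=m-2$. Then $b=q^2$ also has order $m-2>D-2$ modulo $\ell$. So $\ell$ divides $a-b$ and none of $[1],\ldots,[D-2]$.
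\end{proof}

\section{Conclusion}\label{sec:6}

We proved that, for every $q$ and every $n\geq 3$, the largest minimum distance of a completely regular code in $\Her$ with at least two codewords is three. Such a code can therefore never correct all errors of rank two, and regularity already fails at distance two from any code with $d\geq 4$. The codes whose packing density was found in \cite{Mus} to approach $1/(q+1)$, the Hermitian MRD codes with $d=3$, are the only uniformly packed codes with $d\geq 3$.

We have not classified all completely regular codes with $d=3$. By Theorem \ref{thm:class}, any further example would have covering radius at least three. There is none for $n=3$, by Lemma \ref{lem:1reg} and \eqref{eq:mrd}. We do not know whether one exists for $n\geq 4$.

\begin{thebibliography}{99}

\bibitem{BRZ} J.~Borges, J.~Rif\`a, and V.~A. Zinoviev. On completely regular codes. arXiv:1703.08684, 2017.

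\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen, and A.~Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{Chi} L.~Chihara. On the zeros of the Askey--Wilson polynomials, with applications to coding theory. \emph{SIAM J. Math. Anal.}, 18:191--207, 1987.

\bibitem{Del73} P.~Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.}, 10, 1973.

\bibitem{Del78} P.~Delsarte. Bilinear forms over a finite field, with applications to coding theory. \emph{J. Combin. Theory Ser. A}, 25:226--241, 1978.

\bibitem{DG} P.~Delsarte and J.-M. Goethals. Alternating bilinear forms over $GF(q)$. \emph{J. Combin. Theory Ser. A}, 19:26--50, 1975.

\bibitem{Gab} E.~M. Gabidulin. Theory of codes with maximum rank distance. \emph{Problemy Peredachi Informatsii}, 21:3--16, 1985.

\bibitem{GvT} J.-M. Goethals and H.~C.~A. van Tilborg. Uniformly packed codes. \emph{Philips Res. Rep.}, 30:9--36, 1975.

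\bibitem{Loi} P.~Loidreau. Properties of codes in rank metric. arXiv:cs/0610057, 2006.

\bibitem{Mus} U.~Mushrraf. Perfect Hermitian rank-metric codes. arXiv:2409.16753, 2024.

\bibitem{Neu} A.~Neumaier. Completely regular codes. \emph{Discrete Math.}, 106/107:353--360, 1992.

\bibitem{SZ} P.~Santonastaso and Y.~Zhou. New maximum Hermitian $d$-codes and new invariants from skew polynomial rings. arXiv:2610.26048, 2026.

\bibitem{Sch} K.-U. Schmidt. Hermitian rank distance codes. \emph{Des. Codes Cryptogr.}, 86:1469--1481, 2018.

\bibitem{Ter} P.~Terwilliger. A new feasibility condition for distance-regular graphs. \emph{Discrete Math.}, 61:311--315, 1986.

\bibitem{Zsi} K.~Zsigmondy. Zur Theorie der Potenzreste. \emph{Monatsh. Math. Phys.}, 3:265--284, 1892.

\end{thebibliography}

\end{document}
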